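# ReplayID: Verifying Tool Identity against Bounded-Capacity Squatters That See Every Probe

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavioral verifier checks a tool against responses recorded at admission, and every check shows the tool's operator part of that record. We ask how large the record must be when the operator adapts and no honest candidate remains. Live inputs are i.i.d., and the operator sees all $T$ calls and may install any of $2^S$ programs before each one. ReplayID renews its reference from the untrusted tool's own answers by repeating calls after secret, heavy-tailed delays. For deterministic tools and a fixed failure probability, $O(\varepsilon^{-1}\log T)$ trusted calls and stored pairs protect against every $S$ at once: the error probabilities of any $W$ consecutive calls before a refusal sum to at most $\varepsilon W+O(S+\log T)$. Keeping their mean below $\varepsilon$, for $W$ between order $1/\varepsilon$ and $T$, requires a bank of order $\min\{S,\varepsilon T\}/(\varepsilon^2W)$. This lower bound holds for every verifier, and ReplayID attains it up to a constant factor and an additive $O(\varepsilon^{-1}\log T)$. Both bounds extend to any nondecreasing dependence of $W$ on $S$. For stochastic tools compared by a positive semidefinite similarity, at a fixed margin and for $W$ at least logarithmic in $T$, a bank of size $(1+S/W)\,\mathrm{polylog}\,T$ suffices.

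## 1 Introduction

An agent cannot learn from a tool's description which implementation answers its calls. ProbeID (Chen et al., 2026) addresses this by recording a bank of trusted input-response pairs at admission and later testing candidates on secret samples from it. Its guarantee covers a squatter that fixes its behavior before seeing the probes.

However, a deployed tool is checked many times, and the checks are sent to the party being checked. A squatter can answer the inputs it recognizes correctly and corrupt the rest. Chen et al. leave this case outside their guarantee. The obvious repairs are weak. Using each trusted pair once makes the bank grow linearly with the length of the deployment. Refreshing the bank from recent responses lets the squatter move the reference a little at a time.

We show that a small reference can nevertheless be renewed from the suspect itself, provided the deployed program has bounded size. The verifier secretly keeps a few ordinary calls and repeats them later. A program of $S$ bits cannot make exceptions for all the calls that might have been kept, so a replay tests whether it still agrees with its predecessors. Replaying at every time scale connects the present to admission by only $\log T$ comparisons, and one detection budget pays for the drift in all of them.

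Our contributions, all for i.i.d. live inputs, are as follows.

- **A self-renewing verifier.** For deterministic tools, a bank logarithmic in $T$ limits a squatter to a constant amount of error per bit of program size, beyond a small error rate and a logarithmic term. The verifier needs no cryptography, no honest candidate and no knowledge of $S$ (Theorem 1).
- **The price of fast detection.** For deterministic tools, one sum determines the bank needed to catch each capacity $S$ within a prescribed delay $W(S)$, up to constants and an additive logarithmic term (Theorem 2). Arbitrary digests of the trusted tool do not escape the resulting $S/W$ trade-off (Theorem 3).
- **Stochastic tools.** The trade-off remains achievable, up to logarithmic factors at a fixed margin, for every positive semidefinite similarity. This includes the one defined by ProbeID's structural distance (Theorem 4).

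The gain can be exponential. At fixed accuracy and confidence, with $W=S$ and $T=S^2$, probing from a frozen bank needs $\Omega(S)$ pairs (Proposition 1), whereas ReplayID needs $O(\log S)$.

## 2 Related work

**Behavioral identity.** We take the admission bank, the behavioral distance and the replacement threat from ProbeID. Model equality testing (Gao et al., 2025) and API change detection (Chauvin et al., 2026) likewise compare an endpoint with reference samples. Ristea and Mavroudis (2026) describe providers that tune an update to the expected probes. Wang et al. (2026) and Nagaraj (2026) recommend rotating private probes, which consumes new reference data. Rostamzadeh et al. (2026) list adversaries that tune their drift to a baseline window as future work. We know of no earlier guarantee for a reference renewed from a single adaptive, untrusted server.

**Hidden test items.** Known-answer items appear as ringers (Golle and Mironov, 2001), sentinels (Juels and Kaliski, 2007) and crowdsourcing gold questions, which workers can identify by repetition (Checco et al., 2020). Spending a fixed stock of inspections is the game of Dresher (1962). Promoting untrusted answers to test items is used in reCAPTCHA (von Ahn et al., 2008), where different users corroborate them. Here a single adversary supplies every answer.

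**Bounded adversaries.** Hiding a small secret sample in a long public stream is the idea of the bounded storage model (Maurer, 1992). Our operator may remember everything, and only its deployed program is bounded. We exploit that bound by Occam's razor (Blumer et al., 1987). The product trade-off resembles the one for online memory checking (Naor and Rothblum, 2009), which concerns the size of the stored data. Our attacks use a one-hash Bloom filter (Bloom, 1970).

**Slow drift.** Gradual poisoning of a baseline is studied by Rubinstein et al. (2009) and Kloft and Laskov (2012). Keeping equally many records at each age scale is familiar from streaming (Datar et al., 2002), and inverse-square connections are the critical case of one-dimensional long-range percolation (Newman and Schulman, 1986).

## 3 Behavioral identity over time

### 3.1 Problem setup

Inputs and canonicalized responses lie in countable sets $X$ and $Y$. Live inputs are independent draws from a distribution $D$. A *version* is a possibly randomized map from $X$ to $Y$, and the gold tool is a version $f$. At admission the verifier may sample $D$ and call $f$ privately. Afterwards it has no access to $f$.

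A *squatter of capacity $S$* fixes a library $\mathcal H$ of at most $2^S$ versions. The library may depend on $f$, $D$, the verifier's code and the squatter's own coins. Each deployment step $t\in[T]=\{1,\dots,T\}$ runs as follows.

1. The squatter, knowing all earlier deployment calls and responses, installs $g_t\in\mathcal H$.
2. The verifier sends one input $x_t$, either a live input or a probe of its choice.
3. The verifier receives $y_t=g_t(x_t)$ and may refuse the tool, which ends the deployment.

The squatter's computation and logs are unlimited. The model includes every stateful server whose code and state fit in $S$ bits, with free access to the gold and to any fixed tables, even if its publisher rewrites it between calls.

Except in Theorem 4, the gold is deterministic. We write $e(g)=\Pr_{x\sim D}[g(x)\ne f(x)]$ and $e_t=e(g_t)$, so $e_t$ is the probability that a live call at step $t$ would be answered wrongly. An interval $I\subseteq[T]$ is *passed* if there is no refusal up to and including its last step. Its mean error is $\bar e(I)=|I|^{-1}\sum_{t\in I}e_t$.

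A verifier has *bank size $B$* if it makes at most $B$ admission calls and holds at most $B$ records at any time. A record contains an input, a response and two time stamps. Throughout,

$$T\ge2,\qquad 0<\varepsilon\le\tfrac1{32},\qquad 0<\delta\le\tfrac19,\qquad \lambda=\ln\frac3\delta,\qquad L=\ln\frac{3T^2}{\delta}.$$

All implied constants are absolute.

### 3.2 ReplayID

**Secret ages (M1).** Each step has a secret age $a_t$, drawn independently from a law $p$ on $\{0,1,2,\dots\}$ with $p(0)\ge\frac12$. Age zero marks a live call that may be recorded. A positive age asks for a replay of step $t-a_t$.

**Admission (M2).** If $t-a_t\le0$, step $t$ uses its own independent trusted pair. Admission thus plays the role of an honest past.

**Renewal (M3).** A live pair is kept only while some future step points to it. Ages can be sampled lazily, so the schedule need not be stored in full (Appendix A).

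> **Algorithm 1: ReplayID for deterministic tools**
>
> 1. For each $t\in[T]$ with $a_t\ge t$, draw $x\sim D$ and book $(x,f(x))$ for step $t$.
> 2. For $t=1,\dots,T$:
>    - If a pair $(x,y)$ is booked for $t$, send $x$, refuse if the response is not $y$, and delete the booking.
>    - Otherwise forward a live input. If $a_t=0$, book $(x_t,y_t)$ for every $u\in(t,T]$ with $u-a_u=t$.

Algorithm 1 never refuses the gold, and each step is live with probability at least one half.

## 4 Identity guarantee under observation

The first result uses an age law of order $a^{-2}$.

**Theorem 1 (One verifier for every capacity).** For each $\eta\in(0,1]$, Algorithm 1 can be run with bank size $O(\eta^{-1}\lambda\log T)$ so that the following holds for every deterministic gold, every $D$, every $S$ and every squatter of capacity $S$. With probability at least $1-\delta$, every passed interval $I$ satisfies

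$$\sum_{t\in I}e_t\le 8\eta|I|+16\sqrt{\eta(S+L)|I|}+64\lambda\le16\eta|I|+72(S+L).$$

The bound covers abrupt and gradual changes alike, at times of the squatter's choosing. To describe the best possible guarantees, we let the deployer prescribe a delay for each capacity.

**Definition 1 (Delay profile).** A profile is a nondecreasing map $W:\{1,2,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$. A verifier *secures* $W$ if two conditions hold for every deterministic gold and every $D$.

1. It refuses the gold with probability at most $\delta$.
2. For every $S$ and every squatter of capacity $S$, with probability at least $1-\delta$ every passed interval of length $W(S)$ has mean error at most $\varepsilon$.

**Theorem 2 (Bank complexity).** Let $W$ be a profile with $48\lambda/\varepsilon\le W(1)\le T$, and put

$$\Phi(W)=\sum_{t=1}^{T}\frac1{W(\lceil\varepsilon t\rceil)}.$$

(a) Algorithm 1, with a suitable age law, secures $W$ with bank size $O\big(\frac\lambda\varepsilon(\Phi(W)+\log T)\big)$.

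(b) Every verifier that secures $W$ makes $\Omega\big(\frac\lambda\varepsilon\Phi(W)\big)$ admission calls in the worst case. This holds even if responses are bits, $D$ is known, the verifier's memory is unlimited and every step may be a probe.

Three cases illustrate the theorem.

- **One target.** Delay $W$ up to capacity $S$, with no requirement above $S$, gives $\Phi=\min\{T,\lfloor S/\varepsilon\rfloor\}/W$. Up to the additive term, the optimal bank size is
$$\Theta\!\left(\frac{\lambda\min\{S,\varepsilon T\}}{\varepsilon^2W}\right).$$
- **Unbounded programs.** For $S\ge\varepsilon T$ the bank must have size $\Omega(\lambda T/(\varepsilon W))$. Some restriction on the squatter is therefore necessary for any saving over one-time probes.
- **All capacities.** Theorem 1 with $\eta=\varepsilon/32$ secures $W(S)=\lceil144(S+L)/\varepsilon\rceil$. Here $W(\lceil\varepsilon t\rceil)\le146t$ for $t\ge W(1)$, so $\Phi=\Omega(\log T)$ when $T\ge W(1)^2$. In that range the bank size of Theorem 1 is optimal, including its logarithm.

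**Digests.** A verifier might call the gold many times and keep only hashes. At fixed $\varepsilon$ this leaves the trade-off intact.

**Theorem 3 (Arbitrary references).** Suppose admission may read all of a deterministic gold, but passes to deployment only an $M$-bit string and secret coins independent of the gold. Securing delay $W$ against capacity $S$ requires

$$M\ge\frac12\left\lfloor\frac{\min\{T,\,S/(64\varepsilon)\}}{W}\right\rfloor.$$

**Simpler designs.** Removing either renewal or the heavy tail breaks the protocol.

**Proposition 1.** (a) Suppose a verifier takes all its probes from $B$ admission pairs, ignores live responses and refuses only on a mismatch. If $W\le T$ and $B\le\min\{S/2,\lfloor T/W\rfloor/8\}$, it does not secure delay $W$ against capacity $S$.

(b) Suppose Algorithm 1 uses a law with $\sum_{a>A}a\,p(a)\le\frac18$ for an integer $A\ge2$. On some instance, a squatter of capacity $O(\log A)$ has error $1$ at every step after the first $O(A^3)$ and is never refused, with probability at least $\frac34$.

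Part (b) applies to every sliding window of ages and, over a long enough deployment, to every fixed age law of finite mean.

**Response noise.** Following Chen et al., let $d_Y\in[0,1]$ compare responses and put $\Delta(g,h)=\mathbb E_{x\sim D}\,d_Y(g(x),h(x))$, with independent responses. A stochastic gold may have positive self distance $\Delta(f,f)$. Chaining triangle inequalities would lose this amount at every renewal. We avoid the loss by testing that replays are neither less nor more similar than two gold responses.

**Theorem 4 (Stochastic tools).** Suppose $1-d_Y$ is a positive semidefinite kernel. There is an absolute constant $C$ such that, for every $S$ and every $W\ge CL/\varepsilon^2$, some verifier with $O(\log T)$ real counters and bank size

$$O\!\left(\frac{SL}{\varepsilon^6W}+\frac{L^6}{\varepsilon^4}\right)$$

has the following properties for every stochastic gold and every $D$. Each step is live with probability at least one half, and the gold is refused with probability at most $\delta$. Against any squatter of capacity $S$, with probability at least $1-\delta$, every passed window $I=(iW,(i+1)W]$ satisfies

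$$\Big|\frac1W\sum_{t\in I}\Delta(g_t,f)-\Delta(f,f)\Big|\le\varepsilon.$$

The kernel condition holds for exact equality and for ProbeID's structural distance (Appendix F.3).

**Observed admission, many candidates and state.** Theorem 1 has three extensions (Appendix C.3).

- The squatter may watch admission. If the trusted period contains $N_0$ i.i.d. calls, the bound grows by $4(S+L)|I|/N_0$ and the storage is unchanged.
- One admission bank serves $k$ colluding candidates present from the start, with $\delta$ replaced by $\delta/k$.
- A step may be a whole agent episode on a deterministic stateful tool that is reset between episodes.

## 5 Limitations

The bank saving disappears for a server that can index all of its traffic, and Theorem 2(b) shows that this is unavoidable. Live inputs must be i.i.d., and replays must be safe to execute and must not be identifiable through timing or other side channels. The guarantees limit the errors made before a refusal and do not prevent them. A refusal requires a new admission, even when a legitimate update caused it. We prove the additive $\log T$ term necessary only for profiles with $\Phi=\Omega(\log T)$, and we do not claim that the exponents in Theorem 4 are optimal. We report no experiments.

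## 6 Conclusion

A reference need not be used up by being observed. Against a bounded program on i.i.d. traffic, replaying calls at all ages carries the trust established at admission through a deployment of length exponential in the bank size. For deterministic tools, the further cost of faster detection is determined up to constants by the sum $\Phi$.

## References

- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 1970.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- T. Chauvin et al. Token-efficient change detection in LLM APIs. arXiv:2602.11083, 2026.
- A. Checco, J. Bates and G. Demartini. Adversarial attacks on crowdsourcing quality control. *JAIR*, 2020.
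- G. Chen, S. Zhang, H. He, Q. Lv, Y.-A. Huang and Z.-A. Huang. ProbeID: Verifying MCP tool identity for LLM agents under registry drift. arXiv:2610.33633, 2026.
- M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.
- M. Dresher. A sampling inspection problem in arms control agreements: A game-theoretic analysis. RAND, 1962.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- I. Gao, P. Liang and C. Guestrin. Model equality testing: Which model is this API serving? *ICLR*, 2025.
- P. Golle and I. Mironov. Uncheatable distributed computations. *CT-RSA*, 2001.
- A. Gretton et al. A kernel two-sample test. *JMLR*, 2012.
- A. Juels and B. Kaliski. PORs: Proofs of retrievability for large files. *CCS*, 2007.
- M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. *JMLR*, 2012.
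- U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 1992.
- S. Nagaraj. Telemetry and concealment in self-adapting generative AI. arXiv:2608.09069, 2026.
- M. Naor and G. Rothblum. The complexity of online memory checking. *Journal of the ACM*, 2009.
- C. Newman and L. Schulman. One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$. *Communications in Mathematical Physics*, 1986.
- D. Ristea and V. Mavroudis. Referential security as a new paradigm for AI evaluations. arXiv:2605.25673, 2026.
- M. Rostamzadeh, S. Narula, M. Ghasemigol and D. Takabi. TrustShiftProbe: Characterizing, benchmarking, and defending staged trust attacks on MCP servers. arXiv:2608.23763, 2026.
- B. Rubinstein et al. ANTIDOTE: Understanding and defending against poisoning of anomaly detectors. *IMC*, 2009.
- L. von Ahn et al. reCAPTCHA: Human-based character recognition via web security measures. *Science*, 2008.
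- X. Wang, B. Zhao, M. Backes, F. Boenisch and A. Dziedzic. AgentProv: Auditing agentic LLM API providers via tool-use policy probes. arXiv:2609.00052, 2026.

# Appendix

Appendices A to C prove the deterministic upper bounds, Appendices D and E the lower bounds, and Appendix F the stochastic result.

For the upper bounds, put $K=S+L$. Continue each run after a refusal with the version frozen, and let $\tau$ be the last step before the first refusal, or $T$ if there is none. Let $\mathcal F_t$ contain the squatter's coins and the ages, inputs, responses and admission pairs used in steps $1,\dots,t$. Then $g_t$ is $\mathcal F_{t-1}$-measurable. The age, live input and admission pair attached to step $t$ are independent of $\mathcal F_{t-1}$ and of each other. For $s\le0$ set $g_s=f$ and $e_s=0$.

## A Bank size

**Lemma 1.** Let $\mu=\mathbb E\min\{a_1,T\}$. Except with probability $\delta/3$, the replay schedule needs at most $2\mu+L$ admission calls and at most $2\mu+L$ records at any time.

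*Proof.* Reveal the ages from the largest downwards. At admission, reveal those with $a_u\ge u$. At step $s$, for each unrevealed $u>s$, declare $a_u=u-s$ with probability $p(u-s)/\Pr[a_1\le u-s]$. A step that arrives unrevealed has age zero. This generates independent ages with law $p$, and only revealed future steps need a record, possibly without a pair.

After step $s\in\{0,\dots,T-1\}$ the number of records is $N_s=\sum_{s<u\le T}\mathbf 1[a_u\ge u-s]$, and $N_0$ is the number of admission calls. Each $N_s$ is a sum of independent indicators with mean at most $\mu$. Hence $\mathbb E e^{N_s}\le e^{2\mu}$ and $\Pr[N_s\ge2\mu+L]\le e^{-L}$. Take a union bound over $s$. ∎

If the cap would be exceeded, the verifier stops checking. This enforces the bank size, causes no refusal of the gold, and adds at most $\delta/3$ to the failure probability against a squatter. Below we analyze the uncapped process.

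## B The drift inequality

Given $r\ge1$, choose $j_0$ with $8r\le2^{j_0}<16r$ and put $n=\max\{j_0,\lceil\log_2T\rceil\}$. A *dyadic law* chooses class $j\in\{j_0,\dots,n\}$ with probability $\pi_j$ and then a uniform age in $[2^j,2^{j+1})$. The remaining probability goes to age zero. Write $\Lambda_j=\sum_{i\ge j}\pi_i$, and let $K_j=K$ for $j<n$ and $K_n=0$.

**Lemma 2.** Suppose $\pi_j\ge r2^{-j}$ for all $j$ and $\sum_j\pi_j\le\frac12$. Against a squatter of capacity $S$, with probability at least $1-2\delta/3$, every passed interval $I$ and every class $j$ satisfy

$$\bar e(I)\le\frac{8\lambda}{r}+\frac{8K_j}{2^j}+\frac{4\lambda}{\Lambda_j|I|}.\tag{1}$$

*Proof.* **Step 1: every version conflicts with a more accurate past.** For a version $h$, define

$$\xi_s(h)=\mathbf 1[a_s=0]\,\Pr\nolimits_h[h(x_s)\ne y_s]\quad(s\ge1),\qquad \xi_s(h)=e(h)\quad(s\le0),$$

where $\Pr_h$ is over fresh randomness of $h$. Given $\mathcal F_{t-1}$ and $a_t=t-s>0$, step $t$ is a mismatch with probability $\xi_s(g_t)$.

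Fix $h\in\mathcal H$. For $s\ge1$,

$$\mathbb E[\xi_s(h)\mid\mathcal F_{s-1}]=p(0)\Pr_{x\sim D}[h(x)\ne g_s(x)]\ge\tfrac12\big(e(h)-e_s\big).$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, the exponential of $\sum_{s\in J}\big(\frac12\mathbb E[\xi_s(h)\mid\mathcal F_{s-1}]-\xi_s(h)\big)$ has mean at most one for each fixed interval $J\subseteq[T]$. By Markov's inequality,

$$\sum_{s\in J}\xi_s(h)\ge\frac14\sum_{s\in J}\big(e(h)-e_s\big)-K\tag{2}$$

except with probability $e^{-K}$. There are at most $T^2-1$ intervals and $2^S$ versions, so (2) holds for all of them except with probability $\delta/3$. It extends to intervals containing nonpositive times, and it holds without the term $K$ if all times are nonpositive.

Let $q_j(t)$ and $m_j(t)$ be the averages of $\xi_s(g_t)$ and of $e_s$ over $s\in(t-2^{j+1},t-2^j]$. For $j=n$ these times are all nonpositive, so $m_n(t)=0$. Because (2) is uniform over $\mathcal H$, we may substitute $h=g_t$ and obtain

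$$e_t\le m_j(t)+4q_j(t)+4K_j2^{-j}.\tag{3}$$

**Step 2: survival bounds the total risk.** The conditional mismatch probability at step $t$ is $\rho_t=\sum_j\pi_jq_j(t)$. Since $(1-\rho)e^\rho\le1$, the process $\mathbf 1[\tau\ge t]\exp(\sum_{u\le t}\rho_u)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality it reaches $3/\delta$ with probability at most $\delta/3$. Outside that event,

$$\sum_jR_j\le\lambda,\qquad\text{where } R_j=\pi_j\sum_{t=1}^{\tau}q_j(t).\tag{4}$$

**Step 3: chaining to admission.** Assume (3) and (4). For $j<n$, let $M_j$ be the largest mean error of $2^j$ consecutive integer times, all at most $\tau$. Put $M_n=0$. Then $m_j(t)\le M_j$ for every $j$ and every $t\in[\tau]$.

For $j<n$, average (3), taken at class $j+1$, over an interval attaining $M_j$. Nonpositive times contribute zero error, so

$$M_j\le M_{j+1}+\frac{4R_{j+1}}{\pi_{j+1}2^j}+\frac{2K}{2^j}\le M_{j+1}+\frac{8R_{j+1}}r+\frac{2K}{2^j}.$$

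Summing and using (4) gives $M_j\le8\lambda/r+4K_j2^{-j}$ for all $j$.

Substituting this into (3) shows that, for every $i\ge j$ and $t\in[\tau]$,

$$e_t\le8\lambda/r+8K_j2^{-j}+4q_i(t).$$

Average over $i\ge j$ with weights $\pi_i/\Lambda_j$ and over $t\in I$. By (4), the last term averages to at most $4\lambda/(\Lambda_j|I|)$. ∎

## C The deterministic upper bounds

### C.1 Proof of Theorem 1

Take $r=\lambda/\eta$ and $\pi_j=r2^{-j}$. The total mass is at most $\frac14$, and $\mu\le2r(n-j_0+1)=O(r\log T)$. Lemma 1 gives the bank size. Since $\Lambda_j\ge r2^{-j}$, inequality (1) gives

$$\sum_{t\in I}e_t\le8\eta|I|+8K_j|I|2^{-j}+4\eta2^j.$$

Let $A=\sqrt{K|I|/\eta}$. Take the least class $j$ with $2^j\ge A$, or $j=n$ if there is none. Then $K_j2^{-j}\le K/A$ and $2^j\le2A+16r$, which proves the first inequality. The second follows from $2\sqrt{\eta K|I|}\le\eta|I|+K$ and $\lambda\le K$. ∎

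### C.2 Proof of Theorem 2(a)

Take $r=24\lambda/\varepsilon$. Let $j(S)$ be the least class with $2^j\ge24(S+L)/\varepsilon$, or $n$ if there is none. Let $\sigma_j$ be the least $S\ge1$ with $j(S)\ge j$. Define

$$\Gamma_j=\frac{12\lambda}{\varepsilon W(\sigma_j)},\qquad\Gamma_{n+1}=0,\qquad\pi_j=r2^{-j}+\Gamma_j-\Gamma_{j+1}.$$

The $\Gamma_j$ are nonincreasing and at most $\frac14$, so Lemma 2 applies. Since $\sigma_{j(S)}\le S$, we have $\Lambda_{j(S)}\ge12\lambda/(\varepsilon W(S))$. For $j=j(S)$ and $|I|=W(S)$, each term of (1) is therefore at most $\varepsilon/3$.

It remains to bound $\mu\le O(r\log T)+2\sum_j2^j\Gamma_j$. Classes with $2^j\le384L/\varepsilon$, which include $j_0$, contribute $O(L/\varepsilon)=O(r\log T)$.

For any other class, $j(\sigma_j)\ge j>j_0$ implies $2^{j-1}<24(\sigma_j+L)/\varepsilon$, and hence $\sigma_j>\varepsilon2^j/64$. Every integer $t\in(2^{j-7},2^{j-6}]$ then has $\lceil\varepsilon t\rceil\le\sigma_j$, so

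$$\frac{2^j}{W(\sigma_j)}\le128\sum_{2^{j-7}<t\le2^{j-6}}\frac1{W(\lceil\varepsilon t\rceil)}.$$

These ranges are disjoint. They lie in $[T]$ because $j_0\ge7$ and $2^n<2T$ whenever $n>j_0$. Thus these classes contribute $O(\lambda\Phi(W)/\varepsilon)$, and Lemma 1 completes the proof. ∎

### C.3 Extensions

**Observed admission.** Put the $N_0$ trusted calls into $\mathcal F_0$. Give each admission booking an independent, secret, uniform index among them, chosen in advance so that only booked pairs are stored. For $s\le0$, $\xi_s(h)$ is now the empirical error of $h$ on the trusted calls.

The argument for (2) shows that this error is at least $(e(h)-4K/N_0)/4$. The union bound has room for this one further event per version. Set $e_s=M_n=4K/N_0$ for $s\le0$. Inequality (3) and the recursion for $M_j$ still hold, the latter because $4K/N_0\le M_{j+1}$. Hence (1) gains only the term $4K/N_0$.

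**Many candidates.** Send the same inputs to all $k$ candidates after they install their versions, and store each candidate's responses separately. Add all their coins and responses to $\mathcal F_t$. Future ages remain independent of $\mathcal F_t$, so the proof applies to each candidate. Take a union bound.

**Episodes.** Let an input be the agent's task and coins, and let the response be the transcript of the episode started from reset. A program installed at the start of the episode is then a version, and the gold is deterministic. The theorem applies with $T$ counting episodes.

## D The lower bounds

After a refusal we let the verifier keep forwarding live inputs, so all runs have $T$ steps. Let $D$ be uniform on $[N]$ for a large $N$, and draw $f:[N]\to\{0,1\}$ uniformly. A guarantee for every gold also holds on average over $f$. Let $\omega$ collect the verifier's coins, its samples from $D$ and the live inputs.

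For a parameter $\theta$, the squatter draws $\varphi:[N]\to\{0,1,\dots,S\}$ with independent values, each nonzero value having probability $\theta/S$. The sets $\varphi^{-1}(c)$ for $c\in[S]$ are *cells*. To attack an interval $(u,u+W]$, it serves the gold for $u$ steps and marks the cells touched by calls. Let $U\subseteq[S]$ be the set of unmarked cells.

The honest run is independent of $\varphi$. If $\theta u\le S/8$, Markov's inequality therefore gives

$$\Pr\big[\,|U|\ge S/2\mid f,\omega\,\big]\ge\tfrac34.\tag{5}$$

### D.1 Proof of Theorem 2(b)

For an interval $I$, let $E_I$ be the set of admission inputs whose first deployment call falls in $I$ in the honest run.

**Claim.** If $I=(u,u+W(S)]\subseteq[T]$ and $32\varepsilon u\le S\le T$, then $\nu:=\mathbb E|E_I|\ge\lambda/(96\varepsilon)$.

Take $\theta=4\varepsilon$. During $I$ the squatter serves the gold flipped on $\varphi^{-1}(U)$. Its library has one version for each subset of $[S]$. Choose $N$ so large that, for each $S\le T$, all cells have mass greater than $\theta/(2S)$ except with probability $\delta/8$. If they do and $|U|\ge S/2$, the error exceeds $\varepsilon$ throughout $I$.

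Fix $\omega$ and $\varphi$. Let $f'$ be $f$ flipped on the inputs of $\varphi^{-1}(U)$ that were not called at admission. No input called at admission or in the first $u$ steps is flipped. The honest runs on $f$ and $f'$ thus have the same admission inputs and the same $U$. Consequently $f\mapsto f'$ is an involution and preserves the uniform law.

Suppose $\varphi$ vanishes on $E_I$. Then no admission input in $\varphi^{-1}(U)$ is called during $I$ in the honest run on $f$. On every other input, the attacking version for gold $f'$ equals $f$. Hence the attacked run on $f'$ coincides with the honest run on $f$ through the end of $I$.

With probability at least $1-\delta-\frac14\ge\frac12$, the honest run has no refusal and $|E_I|\le4\nu$. Given $f$ and $\omega$, the set $E_I$ is disjoint from the first $u$ inputs, so the values of $\varphi$ on it are independent of $U$. By (5) and the security of the verifier,

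$$\delta\ge\tfrac12\cdot\tfrac34\,(1-\theta)^{4\nu}-\delta/8.$$

Using $1-\theta\ge e^{-2\theta}$ gives $e^{-32\varepsilon\nu}\le3\delta$. Since $\ln(1/(3\delta))\ge\lambda/3$ for $\delta\le\frac19$, the claim follows.

Now set $u_0=0$ and $u_{i+1}=u_i+W(\lceil32\varepsilon(u_i+1)\rceil)$. Let $m$ be the number of intervals $(u_i,u_{i+1}]$ contained in $[T]$. We have $m\ge1$ because $32\varepsilon\le1$ and $W(1)\le T$. The sets $E_I$ of these intervals are disjoint, so the expected number of admission calls is at least $m\lambda/(96\varepsilon)$.

Let $w(t)=1/W(\lceil\varepsilon t\rceil)$, which is nonincreasing and at most one. Each interval, including the last incomplete one, contributes at most one to $\sum_{t\le T}w(32t)$. Therefore

$$\Phi(W)\le31+32\sum_{t\le T}w(32t)\le31+32(m+1)\le96m.\qquad∎$$

### D.2 Proof of Theorem 3

Let $m=\lfloor\min\{T,S/(64\varepsilon)\}/W\rfloor$. Assume $m\ge1$, and consider the first $m$ windows of length $W$. Take $\theta=8\varepsilon$, so that (5) holds at the start of each window.

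The squatter also draws an independent uniform function $\tilde f$. In the attacked window it serves $\tilde f$ on $\varphi^{-1}(U)$ and $f$ elsewhere. For large $N$, except with probability $\delta/8$, every cell contains mass greater than $\theta/(4S)$ on which $\tilde f\ne f$. The error thus exceeds $\varepsilon$ with probability at least $\frac34-\frac\delta8$.

Let $Z$ be the $M$-bit string, let $f_0$ be the restriction of $f$ to $\varphi^{-1}(0)$, and put $O_0=(\varphi,\omega,f_0,Z)$. Let $O_i$ list the cells first touched in window $i$, each with the entire table of the served function on that cell. Then $O_0,\dots,O_i$ determine the run through window $i$.

Let $P$ be the law of $(O_0,\dots,O_m)$ in the honest run. Let $P'$ be its law when $Z$ is computed from $f$ but all cells are served from $\tilde f$. Data processing bounds $\mathrm{KL}(P\|P')$ by the mutual information between $Z$ and the cell tables given $(\varphi,\omega,f_0)$, which is at most $M\ln2$. By the chain rule, some $i\in[m]$ has

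$$\mathbb E_P\,\mathrm{KL}\big(P(O_i\mid O_{<i})\,\big\|\,P'(O_i\mid O_{<i})\big)\le\frac{M\ln2}{m}.$$

Under $P'$, the tables of untouched cells are independent and uniform given $O_{<i}$. The attack on window $i$ therefore generates $O_{<i}$ according to $P$ and then $O_i$ according to $P'(\cdot\mid O_{<i})$. By Pinsker's inequality, it is refused by the end of that window with probability at most $\delta+\sqrt{M\ln2/(2m)}$. Security requires

$$\delta\ge\frac34-\frac\delta8-\delta-\sqrt{\frac{M\ln2}{2m}}.$$

For $\delta\le\frac19$ the square root must exceed $\frac12$, so $M\ge m/2$. ∎

## E Proof of Proposition 1

In both parts $f\equiv0$ and $D$ is uniform on a product set. We call the first coordinate of an input its *row*.

**(a)** Let $X=[S]\times[N]$. The squatter marks the row of every input that has been called twice. In one window of length $W$ it answers $1$ on all rows that were unmarked when the window began.

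For large $N$, with probability at least $\frac34$ the live inputs are distinct and outside the bank. Then at most $B\le S/2$ rows are marked, and the error is at least $\frac12$.

The attacked and honest runs make the same calls up to the first mismatch. A mismatch requires the window to contain the first or second call of a bank input. An honest run has at most $2B$ such calls, so one of the $\lfloor T/W\rfloor$ disjoint windows contains such a call with probability at most $\frac14$. The attack on that window succeeds with probability at least $\frac12>\delta$.

**(b)** Let $N=8A^2$ and $X=[N]\times[N^3]$. Phase $j$ consists of the steps $((j-1)A,jA]$. In phase $j+1$ the squatter answers $1$ on rows $1,\dots,\min\{j,N\}$ and $0$ elsewhere, with at most one exception. For $1\le j\le N$, it still answers $0$ on the first input of row $j$ that made its first appearance in phase $j$. This uses at most $(N+1)(N^4+1)$ versions, and the error is $1$ after step $(N+1)A$.

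Attach an independent draw from $D$ to each step, used as its live input or admission input when needed. With probability at least $\frac{15}{16}$, no phase $j\le N$ has two draws in row $j$, since $N\cdot A^2/(2N^2)=\frac1{16}$. With probability at least $1-\frac1{4N}\ge\frac{15}{16}$, the first $(N+1)A$ draws are distinct. Assume both events.

The answer to each input changes only from $0$ to $1$. Consider a mismatch at step $t$ on a pair dated $s=t-a_t$ whose input is in row $j$. The new answer is $1$, so $t>jA$. The stored answer is $0$, and the exception is not drawn again in phase $j+1$, so $s\le jA$.

If $a_t\le A$, then $s$ is in phase $j$ and $t$ is in phase $j+1$. The input is then the exception and is answered $0$, a contradiction. Hence $a_t>A$ and $t-a_t\le jA<t$.

The row of a booked input is uniform and independent of the ages. The expected number of such pairs $(t,j)$ is therefore at most

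$$\sum_{j=1}^N\frac1N\sum_{a>A}a\,p(a)\le\frac18.$$

The total refusal probability is at most $\frac14$. ∎

## F Stochastic tools

### F.1 The verifier

Write $\mathrm{sim}=1-d_Y$ and let $\psi$ be a feature map for this kernel. As in kernel two-sample testing (Gretton et al., 2012), identify a version $g$ with its mean embedding $x\mapsto\mathbb E\psi(g(x))$, and average inner products over $x\sim D$. Then

$$\langle g,h\rangle=1-\Delta(g,h),\qquad\|g\|\le1.$$

Put $\kappa=\|f\|^2$ and $\bar g_J=|J|^{-1}\sum_{t\in J}g_t$. Let $\zeta=c\varepsilon$ for a small absolute constant $c$, and set

$$\alpha=(\zeta/L)^2,\qquad r=L/\alpha^2,\qquad q=L/\zeta^2,\qquad A=\big\lceil\max\{K/\zeta^4,\,W,\,4r\}\big\rceil.$$

Take $C=12/c^2$, so that $W\ge12q$.

**Schedule.** At admission, call the gold twice on each of $\lceil r\rceil$ independent inputs and let $\hat\kappa$ be the mean similarity. Include $\hat\kappa$ in $\mathcal F_0$. Use the schedule of Algorithm 1, without its refusal rule, with

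$$p(a)=\frac{r}{(a+A)^2}\mathbf 1[a\le2T]+\frac q{WA}\mathbf 1[a\le3A]\qquad(a\ge1).$$

The mass on positive ages is at most $r/A+3q/W\le\frac12$. Also $\mu\le r(1+\ln2T)+6qA/W$. Lemma 1 and $q/W\le\frac1{12}$ give the stated bank size.

**Scores.** If step $t$ replays a pair $(x,y)$, let $z_t=\mathrm{sim}(y,y_t)-\hat\kappa$ for an admission pair and $z_t=(\mathrm{sim}(y,y_t)-\hat\kappa)/p(0)$ for a live pair. Otherwise let $z_t=0$. Thus $|z_t|\le2$.

For integer intervals $I,J$, let $\mathcal P=\{(s,t)\in J\times I: s<t,\ t\ge1\}$ and define

$$V(I,J)=\frac1{|I||J|}\sum_{t:\,(t-a_t,t)\in\mathcal P}\frac{z_t}{p(a_t)},\qquad G(I,J)=\frac1{|I||J|}\sum_{(s,t)\in\mathcal P}\big(\langle g_s,g_t\rangle-\kappa\big).$$

**Tests.** Let $A_i=2^iA$. A *level-$i$ block* is an interval $(vA_i,(v+1)A_i]$ with $v\in\mathbb Z$. The verifier runs each of the following tests at the last step of $I$, whenever that step lies in $[T]$.

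- *Block tests.* Here $I=J$ is a block or the union of two adjacent blocks of the same level, and $Q=r/4$.
- *Window tests.* Here $I$ is a window of Theorem 4, $J$ is the last level-0 block that ends before $I$ begins, and $Q=q$.

It refuses if

$$|V(I,J)|>b(I,J):=\alpha+9\sqrt{L/Q}+6\sqrt{K/|J|}.$$

There are at most $T/W+4T/A\le T$ tests, and $O(\log T)$ are open at any step. Block tests have $A\le|J|\le2T$, and window tests involve only ages up to $3A$. Hence every test satisfies $Q\ge L$ and

$$p(t-s)\ge\frac Q{|I||J|}\qquad\text{for all }(s,t)\in\mathcal P.\tag{6}$$

### F.2 Proof of Theorem 4

**Step 1: the statistics are accurate.** We show that, with probability at least $1-\delta/3$, every test has $|V-G|\le b$.

First, Hoeffding's inequality gives $|\hat\kappa-\kappa|\le\alpha$ except with probability $2e^{-2L}$.

Second, define $\chi_s(h)=\langle f,h\rangle-\hat\kappa$ for $s\le0$ and

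$$\chi_s(h)=\frac{\mathbf 1[a_s=0]}{p(0)}\big(\mathbb E_h\,\mathrm{sim}(y_s,h(x_s))-\hat\kappa\big)\qquad(s\ge1).$$

The conditional means of the terms of $V$ sum to

$$\widetilde V=\frac1{|I||J|}\sum_{(s,t)\in\mathcal P}\chi_s(g_t).$$

By (6), the centered terms are at most $4/Q$ in absolute value, and their conditional variances sum to at most

$$\sum_{(s,t)\in\mathcal P}\frac4{p(t-s)|I|^2|J|^2}\le\frac4Q.$$

Freedman's inequality (1975) says that a martingale with increments bounded by $u$ and total conditional variance at most $v$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2v+2ux/3))$. Since $Q\ge L$, it gives $|V-\widetilde V|\le9\sqrt{L/Q}$ except with probability $2e^{-2L}$ per test.

Third, for fixed $h$ and $s\ge1$, the variables $\chi_s(h)-\langle g_s,h\rangle+\hat\kappa$ are martingale differences bounded by $3$. By Azuma's inequality, their sum over an interval $J'\subseteq[T]$ is at most $6\sqrt{K|J'|}$ in absolute value, except with probability $2e^{-2K}$. Take a union bound over $h\in\mathcal H$ and $J'$. For each $t\in I$ with $t\ge1$, apply the result with $h=g_t$ and $J'=J\cap[1,t-1]$. This gives $|\widetilde V-G|\le6\sqrt{K/|J|}+\alpha$.

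The total failure probability is at most $(2+2T+2T^2)e^{-2L}\le\delta/3$. For the gold every $G$ is zero, so on this event it is not refused. For a squatter, on this event every test completed by time $\tau$ has $|G|\le2b$. Assume this from now on.

**Step 2: long averages stay near the gold.** Let $J$ be a level-$i$ block, or the union of two adjacent ones, ending by time $\tau$. Expand $\|\bar g_J\|^2-\kappa$ as an average over pairs of times. Pairs of nonpositive times contribute zero, the diagonal contributes at most $1/|J|$ in absolute value, and the rest equals $2G(J,J)$. Thus

$$\big|\|\bar g_J\|^2-\kappa\big|\le\beta_i:=76\alpha+25\sqrt{K/A_i}.$$

This also holds if $J$ ends at a nonpositive time, since then $\bar g_J=f$. For adjacent level-$i$ blocks $J,J'$ ending by time $\tau$, the parallelogram law cancels $\kappa$:

$$\|\bar g_J-\bar g_{J'}\|^2=2\|\bar g_J\|^2+2\|\bar g_{J'}\|^2-4\|\bar g_{J\cup J'}\|^2\le8\beta_i.$$

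Let $M_i$ be the largest value of $\|\bar g_J-f\|$ over level-$i$ blocks ending by time $\tau$. If such a block is the right half of a level-$(i+1)$ block, the larger block also ends by $\tau$, and their averages are within $\frac12\sqrt{8\beta_i}$. If it is a left half, its average is within $\sqrt{8\beta_i}$ of that of the preceding block, which is a right half. Therefore $M_i\le M_{i+1}+5\sqrt{\beta_i}$.

When $A_i>T$, all these blocks consist of nonpositive times and $M_i=0$. At most $L$ levels have $A_i\le T$, so

$$M_0=O\Big(L\sqrt\alpha+\sum_{i\ge0}(K/A_i)^{1/4}\Big)=O(\zeta).$$

**Step 3: short windows.** For a passed window $I$ and its block $J$, we have $G(I,J)=\langle\bar g_I,\bar g_J\rangle-\kappa$ and $b(I,J)=O(\zeta)$. By Cauchy–Schwarz,

$$|\langle\bar g_I,f\rangle-\kappa|\le|G(I,J)|+\|\bar g_I\|\,\|\bar g_J-f\|\le2b(I,J)+M_0=O(\zeta).$$

The left side is the quantity in the theorem, and it is at most $\varepsilon$ when $c$ is small enough. Adding the overflow probability of Lemma 1 completes the proof. ∎

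### F.3 ProbeID's distance satisfies the kernel condition

The structural distance of Chen et al. has the following similarity on response trees. Scalars have similarity one if equal and zero otherwise. Values of different types have similarity zero. Two empty maps have similarity one, and other maps $a,b$ have

$$\mathrm{sim}(a,b)=\frac1{|\mathrm{keys}(a)\cup\mathrm{keys}(b)|}\sum_{v\in\mathrm{keys}(a)\cap\mathrm{keys}(b)}\mathrm{sim}(a_v,b_v).$$

Lists follow the same rule with positions as keys. The similarity of two responses is the product over their three channels.

Fix a finite set of trees and use induction on depth. The similarity matrix is block diagonal by type, with empty maps and empty lists forming their own all-ones blocks. The scalar block is an equality kernel and is positive semidefinite.

For nonempty maps, use min-wise hashing (Broder, 1997). Order all keys uniformly at random and let $\mathrm{first}(a)$ be the first key of $a$. Then

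$$\mathrm{sim}(a,b)=\mathbb E\sum_v\mathbf 1[\mathrm{first}(a)=v]\,\mathbf 1[\mathrm{first}(b)=v]\,\mathrm{sim}(a_v,b_v).$$

By induction, each summand is a positive semidefinite kernel on the maps whose first key is $v$, extended by zero. Sums and expectations preserve this property, and the same argument covers lists. The Schur product theorem handles the three channels. ∎
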